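\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\im}{im}

\title{Exact Output Regulation by Postprocessing Internal Models for Non-Square Partial Normal Forms with a Full-Rank Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study output regulation for smooth input-affine systems, driven by a nonlinear exosystem on a compact set, whose regulation error has a partial normal form. The high-frequency gain may be non-square and may depend on unmeasured variables. It is only required to have full row rank. Take any smooth stabilizer, possibly using measurements that do not vanish at the steady state. Suppose that, when its output is projected onto the inputs that impose stable linear error dynamics, the trajectories from a compact set uniformly end up in the interior of that set. We prove that adding a finite-dimensional unit, driven by the regulation error alone, then gives exact asymptotic regulation from that set. The stabilizer is not retuned, and no immersion condition or squaring-down matrix is needed. For smooth plants in the minimum-phase class of Bin and Marconi, this turns approximate into asymptotic semiglobal regulation and replaces both controllability assumptions by a rank condition. The result is an existence theorem. The unit is time-periodic and continuous, and in general it cannot be locally Lipschitz.
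\end{abstract}

\section{Introduction}
A regulator must drive an error to zero, and keep all other signals bounded, in spite of references and disturbances produced by an exosystem. In the linear solution of Francis, Wonham and Davison \cite{FW,Dav}, the error is fed to an internal model, and a stabilizer closes the loop using every measurement and every input. This \emph{postprocessing} arrangement has no difficulty with spare inputs, or with measurements that stay away from zero.

The nonlinear theory is narrower. In the nonequilibrium setting of \cite{BI03}, Marconi, Praly and Isidori \cite{MPI} proved that a continuous finite-dimensional regulator exists without any immersion assumption. Their plant has one input, a known gain, and a measured output of relative degree one. The multivariable extensions \cite{AIMP,WISM,WILS} treat square plants under positivity or sign conditions on the high-frequency gain. Nonvanishing measurements are handled in \cite{WMWS} by filtering out their steady state with additional internal models. Identification-based designs \cite{BMclass,BBM} are exact when the model set contains a true model. The recent global design \cite{WGB} concerns single-input plants with a linear exosystem and a polynomial steady-state input.

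Bin and Marconi \cite{BM} proposed a postprocessing regulator for non-square plants with nonvanishing measurements. Their work leaves two problems open. The first is exactness. Their asymptotic error is bounded by a multiple of an internal model mismatch, and it is not known whether this mismatch can be made zero. Indeed, the signal to be modeled depends on the gains of the stabilizer, while these gains depend on the internal model. They call this the \emph{chicken-egg dilemma} \cite{BMegg}. The second problem is controllability. They assume a known constant matrix $\mathcal L$ that squares down the gain $B$, together with two Lyapunov inequalities for $B\mathcal L$. No such matrix exists for a gain as simple as $B=(\cos\vartheta,\ \sin\vartheta)$ with $\vartheta$ an unmeasured rotating angle.

The two problems are linked. A vanishing error determines only $Bu$. Without squaring down, the remaining part of $u$ is whatever the internal model produces, so the signal that the internal model must reproduce depends on the internal model itself.

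In this paper we solve both problems with a different regulator structure. We assume that the error has a partial normal form and that $B$ has full row rank. The stabilizer is designed first. Its only task is to make the trajectories ultimately bounded when its output is projected onto the inputs that impose stable linear error dynamics. Theorem~\ref{thm} shows that every such stabilizer can be completed to an exact regulator by a unit that reads the error and nothing else, not even its derivatives. The unit finds $\ker B$ online from a small probing signal, and it continues to do so when the error is identically zero. This gives a moving squaring-down subspace whose steady-state dynamics \emph{does not depend on the internal model}, which removes the circularity. Corollary~\ref{cor} applies the theorem to all smooth plants in the class of \cite{BM}.

Several tools come from earlier work. The internal model, and the idea of dominating its mismatch by a non-Lipschitz gain, are from \cite{MPI}, building on \cite{AP}. The feedback of Lemma~\ref{lem:wall} is a continuous, multiscale variant of Drakunov's periodic switching function \cite{Drak}. Practical stabilization with unknown control directions was obtained by extremum seeking in \cite{SK}. The differentiators are continuous relatives of sliding-mode differentiators \cite{Lev}, and the recovery of an ideal closed loop is in the spirit of \cite{FK}.

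Like \cite{MPI}, and unlike \cite{BM}, we prove existence and give no formula for the output map of the internal model. The unit contains a clock and is only continuous. Measurements are noise-free. Exactness holds for all uncertain parameters included in the exosystem state, and we make no claim for unstructured perturbations (see \cite{BAM}).

\textit{Notation.} Smooth means $C^\infty$, $|\cdot|$ is the Euclidean or induced norm, and $\T=\R/\mathbb Z$. For $B$ of full row rank, $B^+=B^\top(BB^\top)^{-1}$. Solutions of continuous differential equations need not be unique, and our statements concern all of them. A solution is \emph{entire} if it is defined on $\R$.

Suppose that all solutions from a compact set $K$ are complete and stay in a compact set. The $\Omega$-limit set $\Omega(K)$ consists of the limits of sequences $X_j(t_j)$, where the $X_j$ are solutions from $K$ and $t_j\to\infty$. It is compact and uniformly attractive from $K$. By the Arzel\`a--Ascoli theorem, each of its points lies on an entire solution contained in it.

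If $\Omega(K)$ lies in the interior of $K$, it is also stable, hence asymptotically stable. Indeed, a solution starting in $\Omega(K)$ can be prolonged backward inside $K$, so it stays in $\Omega(K)$. If stability failed, solutions starting ever closer to $\Omega(K)$ would reach a fixed distance from it. By uniform attractivity they would do so in bounded time, and a limit solution would leave $\Omega(K)$.

\section{The Framework}
We consider smooth systems
\begin{equation}\label{plant}
\dot w=s(w),\qquad \dot x=f_{\rm p}(w,x)+b_{\rm p}(w,x)u_{\rm p},\qquad e=h_e(w,x),\qquad y_a=h_a(w,x),
\end{equation}
with state $x\in\R^{n_x}$, input $u_{\rm p}\in\R^m$, regulation error $e\in\R^p$, and any number of further measurements $y_a$. The unmeasured variable $w$ evolves in a compact forward invariant set $W$ and may include constant uncertain parameters.

\begin{assumption}\label{as:nf}
There are integers $n_1,\dots,n_p\ge1$ and smooth functions $\xi^i=(\xi^i_1,\dots,\xi^i_{n_i})$ of $(w,x)$ such that, along all solutions,
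\begin{gather}
e_i=\xi^i_1,\qquad \dot\xi^i_j=\xi^i_{j+1}+F^i_j(\xi^1,\dots,\xi^{i-1})\quad(j<n_i),\label{chain}\\
\col(\dot\xi^1_{n_1},\dots,\dot\xi^p_{n_p})=q_{\rm p}(w,x)+B(w,x)u_{\rm p},\nonumber
\end{gather}
where the maps $F^i_j$ are linear.
\end{assumption}
\begin{assumption}\label{as:rank}
$B(w,x)$ has rank $p$ on $W\times\R^{n_x}$.
\end{assumption}

Assumption~\ref{as:nf} is the partial normal form of \cite{BM}, written in scalar chains and imposed on $e$ only. Let $\xi=\col(\xi^i)$ and
\[
\sigma_i=\xi^i_{n_i}+\sum_{j<n_i}c^i_j\xi^i_j,
\]
where the polynomials $X^{n_i-1}+\sum_{j<n_i}c^i_jX^{j-1}$ are Hurwitz. The variables $\xi^i_j$ with $j<n_i$ then obey a block triangular Hurwitz linear system with input $\sigma$. Hence there is $c_\xi>0$ such that every bounded entire solution satisfies
\begin{equation}\label{xisigma}
\sup_t|\xi(t)|\le c_\xi\sup_t|\sigma(t)|.
\end{equation}

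A \emph{stabilizer} is a smooth system $\dot x_s=f_s(x_s,e,y_a)$, $u_s=h_s(x_s,e,y_a)$, evolving in a closed set $X_s$ that is forward invariant for all inputs. It may be static or zero. We apply $u_{\rm p}=u_s+u$, and let $z=(w,x,x_s)$ range in $\cZ=W\times\R^{n_x}\times X_s\subset\R^n$. For a fixed $\lambda>0$, this defines smooth maps $f,b,q$ with
\begin{equation}\label{z}
\dot z=f(z)+b(z)u,\qquad \dot\sigma=-\lambda\sigma+q(z)+B(z)u .
\end{equation}
Among the plant inputs that give $\dot\sigma=-\lambda\sigma$, the one nearest to $u_s$ corresponds to $u=-B^+q$. It produces the \emph{projected system}
\begin{equation}\label{proj}
\dot z=f^\circ(z):=f(z)-b(z)B(z)^+q(z).
\end{equation}

\begin{assumption}\label{as:trap}
There are a compact set $Z\subset\cZ$ and $T>0$ such that the solutions of \eqref{proj} from $Z$ are complete and lie in the interior of $Z$, relative to $\cZ$, for all $t\ge T$.
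\end{assumption}

\begin{remark}
System \eqref{proj} is not implemented, since $B(z)$ and $q(z)$ are not measured. Assumption~\ref{as:trap} is a boundedness requirement. It asks for no steady-state map, contraction property or convergence of $y_a$. It also allows unstable internal dynamics, provided that the stabilizer controls them through the spare inputs.
\end{remark}

\section{A Postprocessing Regulator}
\subsection{The Regulator Structure}
The signal $u$ is produced by a unit whose only input is $e$. Its first part is a cascade of differentiators,
\begin{equation}\label{diff}
\hat\xi^i_1=e_i,\qquad \dot o^i_j=\varphi^i_j(\hat\xi^i_j-o^i_j),\qquad \hat\xi^i_{j+1}=\sat(\dot o^i_j)-F^i_j(\hat\xi^1,\dots,\hat\xi^{i-1})\quad(j<n_i).
\end{equation}
The $\varphi^i_j$ are continuous, odd and strictly increasing, and $\sat$ is smooth and bounded. Let $\hat\sigma$ be obtained from $\hat\xi$ as $\sigma$ is from $\xi$. The second part is
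\begin{equation}\label{unit}
\begin{aligned}
\dot\theta&=1, &&\theta\in\T,\\
\dot r&=-\lambda r+\delta^{-1}\dz(\hat\chi), &&\hat\chi:=\hat\sigma-r\in\R^p,\\
\dot\Theta&=k\big({-\Theta}+\alpha^{-2}u\,d(\theta)^\top\big), &&\Theta\in\R^{m\times m},\\
\dot\eta_i&=\ell_i\big({-\eta_i}+u-d(\theta)\big), &&\eta_i\in\R^m,\quad i=1,\dots,2(n+m^2+1)+1,\\
u&=d(\theta)+Q(\Theta)\gamma(\eta)+S(\Theta,\hat\chi)\Gamma(\hat\chi,\theta).
\end{aligned}
\end{equation}
Here $\alpha,\delta,\ell_i>0$, $k\ge4$ is an integer, and $\gamma,\Gamma$ are continuous. The probing signal and the dead zone are
\[
d_j(\theta)=\sqrt2\,\alpha\sin(2\pi jk^2\theta)\quad(j=1,\dots,m),\qquad
\dz(\chi)=\max\{|\chi|-2\delta,0\}\frac{\chi}{|\chi|},\quad \dz(0)=0 .
\]

To define $Q$ and $S$, let $\cO$ be the open set of $m\times m$ matrices with $p$ singular values below $1/2$ and $m-p$ above $1/2$. For $\Theta\in\cO$, let $\Pi(\Theta)$ be the spectral projector of $\Theta\Theta^\top$ for its $p$ smallest eigenvalues. It is an orthogonal projector and is smooth in $\Theta$. Choose two smooth cutoffs with values in $[0,1]$. The first, $g$, has compact support in $\cO$ and equals $1$ within distance $1/4$ of the orthogonal projectors of rank $m-p$. The second, $\beta$, equals $1$ for $|\chi|\le\delta/4$ and $0$ for $|\chi|\ge\delta/2$. Set
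\[
Q(\Theta)=g(\Theta)\Pi(\Theta),\qquad S(\Theta,\chi)=I-\beta(\chi)g(\Theta)\big(I-\Pi(\Theta)\big),
\]
with $Q=0$ and $S=I$ outside $\cO$. Both matrices are symmetric and have norm at most one.

The state $\eta$ is the internal model, and $\Theta$ estimates the projector $N(z):=I-B^+B$ onto $\ker B(z)$. The maps $\Gamma$ and $\varphi^i_j$ are supplied by the next two lemmas, proved in the Appendix. The first says that, up to a margin, $|\chi|$ can be decreased without knowing the control direction and with no more amplitude than would be needed if it were known.

\begin{lemma}\label{lem:wall}
Let $L,c,h>0$. Let $a:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, and zero exactly at zero. There is a continuous $\Gamma:\R^p\times\T\to\R^m$, with $|\Gamma(\chi,\theta)|\le a(|\chi|)$, having the following property. Let $\chi$ and $G$ be $C^1$ functions on an interval starting at $t_0$, with
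\[
\dot\chi=\phi(t)+G(t)\Gamma(\chi,\theta),\qquad\dot\theta=1,\qquad |\dot\chi|,|G|,|\dot G|\le L .
\]
Let $s>0$, put $\nu=\chi/|\chi|$, and suppose that
\begin{equation}\label{authority}
\nu^\top\phi\le\big(|G^\top\nu|-c\big)\,a(|\chi|)
\end{equation}
whenever $|\chi|\ge s$. Then $|\chi(t)|\le(1+h)\max\{s,|\chi(t_0)|\}$ throughout the interval, and
\[
|\chi(t)|\le(1+h)s\qquad\text{for}\quad t-t_0\ge h+\frac{8|\chi(t_0)|}{c\,a(s)} .
\]
\end{lemma}

\begin{lemma}\label{lem:diff}
Let $M>0$, and consider $C^1$ signals $\xi$ satisfying \eqref{chain} and $|\xi|,|\dot\xi|\le M$. There are a function $\sat$ and a number $\hat M$ such that $|\hat\xi|\le\hat M$ for all choices of the $\varphi^i_j$, and such that the following holds. Given $R>\hat M$, $\Delta,\varpi_0>0$ and a nondecreasing $\varpi:(0,\infty)\to(0,\infty)$, the $\varphi^i_j$ can be chosen so that every solution of \eqref{diff} with $|o^i_j|\le R$ satisfies:
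\begin{enumerate}
\item[a.] $|\hat\xi-\xi|\le\varpi_0$ once a time $\Delta$ has elapsed;
\item[b.] if the solution is entire and $|\xi|\le s$ on $\R$, with $s>0$, then $|\hat\xi-\xi|\le\varpi(s)$ on $\R$.
\end{enumerate}
Item a alone can be obtained with linear $\varphi^i_j$.
\end{lemma}

\subsection{Existence of a Steady State}\label{sec:ss}
We fix $\alpha>0$ and introduce some bounds that do not depend on the other parameters. Let $Z_1$ be the compact set of points of $\cZ$ within distance one of the set reached by \eqref{proj} from $Z$ during $[0,2T]$. Let $b_0>0$ be a lower bound on the singular values of $B$ on $Z_1$. Since $\Pi(N)=B^+B$, there is $c_0\in(0,1/4]$ such that
\begin{equation}\label{Y}
|\Pi(\Theta)-B^+B|\le\tfrac14\quad\text{on}\quad\cY:=\{Y=(z,\Theta,\theta):\ z\in Z_1,\ |\Theta-N(z)|\le c_0,\ \theta\in\T\}.
\end{equation}
On $\cY$ we have $g=1$, and $B$ maps $\im\Pi$ bijectively onto $\R^p$. Thus
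\begin{equation}\label{mu}
\mu(Y):=-\Pi B^\top(B\Pi B^\top)^{-1}(q+Bd)
\end{equation}
is the only vector in $\im\Pi$ with $q+B(d+\mu)=0$, and $\mu$ is smooth near $\cY$.

As $|d|\le\bar d:=\alpha\sqrt{2m}$, there is a bound $\bar\gamma$ for $|\mu|$ on $\cY$ that is valid for all $k$. Put
\[
\bar a=4\Big(\max_{Z_1}|B^+q|+\bar d+\bar\gamma\Big),\qquad \bar u=\bar d+\bar\gamma+\bar a .
\]
We shall always have $|\gamma|\le\bar\gamma$ and $|\Gamma|\le\bar a$, so that $|u|\le\bar u$. Let $M$ bound $|\xi|$ and $|\dot\xi|$ for $z\in Z_1$ and $|u|\le\bar u$, and take $\sat$ and $\hat M$ from Lemma~\ref{lem:diff}. Let $R$ be any number larger than $\hat M$, $\bar u$, $\alpha^{-2}\bar u\bar d$ and the resulting bound on $|\hat\sigma|$. Define the sets of closed-loop states
\[
\cK=\{z\in Z_1,\ \theta\in\T,\ |o^i_j|,|r|,|\Theta|,|\eta_i|\le R\},\qquad \cK_0=\cK\cap\{z\in Z\}.
\]
Each of $o^i_j,r,\Theta,\eta_i$ decreases in norm when it exceeds the bound on the signal that drives it. So, while $z\in Z_1$, these variables respect the bound $R$, and they uniformly approach a smaller bound.

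Let $\chi=\sigma-r$. We write the effect of the estimation error on the input as
\[
\tilde v=S(\Theta,\hat\chi)\Gamma(\hat\chi,\theta)-S(\Theta,\chi)\Gamma(\chi,\theta).
\]
Given $k$ and $\delta$, we call the remaining choices \emph{admissible} if they are made as follows.
\begin{enumerate}
\item[1)] The function $a$ is continuous and concave, with $a(0)=0$ and $a=\bar a$ on $[\delta/16,\infty)$.
\item[2)] $\Gamma$ is given by Lemma~\ref{lem:wall} with $c=b_0/k$ and $h=\delta$. The number $L$ bounds $|\dot\chi|$, $|G|$ and $|\dot G|$ on $\cK$ for $G=B(z)S(\Theta,\chi)$ and all $|u|\le\bar u$. It can be taken independent of $\Gamma$ and of the $\varphi^i_j$.
\item[3)] The $\varphi^i_j$ are such that every solution in $\cK$ satisfies
\begin{equation}\label{acc}
|\hat\chi-\chi|\le\delta/8,\qquad|\tilde v|\le\delta\qquad\text{for }t\ge\Delta:=k^{-1/2}.
\end{equation}
This is possible by Lemma~\ref{lem:diff}a and the uniform continuity of $S\Gamma$ on compact sets.
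\end{enumerate}

\begin{proposition}\label{prop}
Let Assumptions~\ref{as:nf}--\ref{as:trap} hold and let $\varepsilon_0\in(0,c_0]$. There is $k$ such that, for all $\ell_i>0$ and every continuous $\gamma$ with $|\gamma|\le\bar\gamma$, there is $\delta\in(0,1)$ for which every admissible choice has the following properties.
\begin{enumerate}
\item[a.] All closed-loop solutions from $\cK_0$ are complete and stay in $\cK$. On $[0,T]$, $z$ is within $\varepsilon_0$ of the solution of \eqref{proj} from $z(0)$.
\item[b.] The set $\cA=\Omega(\cK_0)$ is asymptotically stable. On it, $r=0$, $|\chi|,|\hat\chi|\le\delta/4$ and $|\Theta-N(z)|\le\varepsilon_0$.
\end{enumerate}
\end{proposition}
The proof is in Section~\ref{sec:pfprop}. Its essential feature is that $k$ is fixed before the internal model.

\subsection{Tuning the Internal Model}
On $\cA$ we have $Y\in\cY$ and $Q=S=\Pi$. Therefore $u-d\in\im\Pi(\Theta)$ holds exactly, although $\Theta$ is only an approximation of $N$. If $\sigma$ vanishes identically as well, then $u=d+\mu(Y)$ and
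\begin{equation}\label{zero}
\dot z=f+b\,(d+\mu),\qquad \dot\Theta=k\big({-\Theta}+\alpha^{-2}(d+\mu)d^\top\big),\qquad\dot\theta=1 .
\end{equation}
This smooth autonomous system involves none of $\gamma$, $\ell_i$, $\delta$, $\Gamma$, $\varphi^i_j$. It is the process that the internal model has to copy. Let $\cS$ be the compact set of points through which \eqref{zero} has an entire solution contained in $\cY$. The next lemma is essentially \cite[Props.~2 and 3]{MPI}, with real rates as in \cite{BABS}. We recall its proof in the Appendix.

\begin{lemma}\label{lem:kkl}
There are $\ell_i>0$ and a continuous $\gamma$, with $|\gamma|\le\bar\gamma$, such that $\gamma(\eta(t))=\mu(Y(t))$ whenever $Y$ is an entire solution of \eqref{zero} in $\cY$ and $\eta$ is a bounded entire solution of $\dot\eta_i=\ell_i(-\eta_i+\mu(Y))$.
\end{lemma}

With this choice, consider entire solutions $(Y,\eta)$ of the equations for $z,\Theta,\theta,\eta$ in \eqref{z} and \eqref{unit}, in which $u$ is now a free measurable input. Require that, at all times,
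\begin{equation}\label{class}
Y\in\cY,\qquad|\eta_i|\le R,\qquad|u|\le\bar u,\qquad u-d\in\im\Pi(\Theta),\qquad|\sigma|\le s .
\end{equation}
Let $\omega(s)$ be the supremum of the mismatch $|\gamma(\eta(t))-\mu(Y(t))|$ over all such solutions and all $t$, with $\sup\emptyset=0$. This function does not depend on $\delta$, $a$, $\Gamma$ or the differentiators. The following fact is also proved in the Appendix.

\begin{lemma}\label{lem:omega}
$\omega(s)\to0$ as $s\to0$.
\end{lemma}

\subsection{Asymptotic Regulation}
\begin{theorem}\label{thm}
Let the plant \eqref{plant} and a given stabilizer satisfy Assumptions~\ref{as:nf}--\ref{as:trap}. For every $\varepsilon>0$ and every compact set $H$ of initial states of the unit \eqref{diff}--\eqref{unit}, the parameters of the unit can be chosen so that:
\begin{enumerate}
\item[a.] all closed-loop solutions from $Z\times H$ are complete, uniformly bounded, and uniformly attracted by a compact asymptotically stable set $\cA$;
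\item[b.] $e=0$ on $\cA$, and hence $\lim_{t\to\infty}e(t)=0$ uniformly over these solutions;
\item[c.] on $[0,T]$, $z$ is within $\varepsilon$ of the solution of \eqref{proj} from $z(0)$, and $|u+B^+q|\le\varepsilon$ on $\cA$.
\end{enumerate}
\end{theorem}

The dimension of the unit depends only on $n$, $m$ and the $n_i$. By item c, its steady-state output is arbitrarily close to the smallest correction of $u_s$ that keeps the error at zero. When $m>p$, a probing signal of size $O(\alpha)$ persists in $\ker B$, where it does not affect $e$. The proof, in Section~\ref{sec:pfthm}, makes the choices in the order
\[
\text{stabilizer}\ \to\ (\alpha,k)\ \to\ (\ell_i,\gamma)\ \to\ \delta\ \to\ (a,\Gamma)\ \to\ \varphi^i_j ,
\]
and never revises an earlier one.

We now specialize to the class of \cite{BM}. There the whole output $y=(e,y_a)$ has the form of Assumption~\ref{as:nf}, with the chains of $e$ listed first. Denote all the chain variables by $\xi_y$ and the gain by $B_y=\col(B,B_a)$. The minimum-phase condition \cite[Assumption~1]{BM} is that, for all inputs,
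\begin{equation}\label{ois}
|x(t)|\le\beta_x(|x(0)|,t)+\rho_0\Big(\sup_{[0,t]}|w|\Big)+\rho_1\Big(\sup_{[0,t]}|\xi_y|\Big),
\end{equation}
with $\beta_x$ of class $KL$ and $\rho_0,\rho_1$ of class $K$.

\begin{corollary}\label{cor}
Let a smooth plant of this class satisfy \eqref{ois}, and let $B_y$ have full row rank on $W\times\R^{n_x}$. For every compact $X\subset\R^{n_x}$ there is a stabilizer satisfying Assumption~\ref{as:trap} with $Z=W\times X'\times Z_s$, where $X'\supset X$ and $Z_s\ne\emptyset$. Hence Theorem~\ref{thm} gives semiglobal asymptotic regulation by output feedback.
\end{corollary}

Assumption~2 of \cite{BM} makes $B_y\mathcal L$ invertible, so it implies the rank condition. The corollary uses nothing else from that assumption. It uses neither Assumption~4 of \cite{BM} nor any hypothesis on the internal model mismatch.

\section{Example}
Let $W=\{w\in\R^3:\ w_1^2+w_2^2=1,\ 1\le w_3\le2\}$ and $x=(e,y_a)\in\R^2$, and consider
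\[
\begin{gathered}
\dot w_1=-w_3w_2,\qquad\dot w_2=w_3w_1,\qquad\dot w_3=0,\\
\dot e=\phi_1(w,x)+w_1u_{{\rm p},1}+w_2u_{{\rm p},2},\qquad
\dot y_a=y_a+\phi_2(w,x)+u_{{\rm p},1},
\end{gathered}
\]
with $\phi_1,\phi_2$ smooth and bounded. Here $\sigma=e$, and $B=(w_1,w_2)$ rotates with unknown phase and speed.

For every constant $\mathcal L$, the product $B\mathcal L$ vanishes during each revolution. The gain of $(e,y_a)$ has determinant $-w_2$, so it is periodically singular, and neither \cite{BM} nor Corollary~\ref{cor} applies. Moreover, $y_a$ cannot in general be regulated together with $e$. Indeed, $x\equiv0$ requires $\phi_1=w_1\phi_2$ whenever $w_2=0$.

Take the stabilizer $u_s=\col(-4y_a,0)$. The projected system is
\[
\dot e=-\lambda e,\qquad \dot y_a=(1-4w_2^2)y_a+\phi_2-w_1(\phi_1+\lambda e).
\]
Since $\int_{t_0}^t(1-4w_2^2)\le2-(t-t_0)$, its solutions have an ultimate bound independent of the initial state, and they reach it uniformly from compact sets. Assumption~\ref{as:trap} therefore holds when $Z$ is the product of $W$ and any large ball. Theorem~\ref{thm} gives semiglobal asymptotic regulation, always with this same stabilizer.

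\section{Proofs}
\subsection{Proof of Proposition~\ref{prop}}\label{sec:pfprop}
The constants in $O(\cdot)$ depend only on the data fixed at the beginning of Section~\ref{sec:ss}. The symbol $o(1)$ denotes a quantity that tends to zero as $k\to\infty$, uniformly in the solution and in all later choices. It is understood that $\delta\le1/k$ is taken small enough after $k,\ell_i,\gamma$. No requirement on $\delta$ will involve $a$, $\Gamma$ or the $\varphi^i_j$.

Until Step 5, consider any solution on an interval that starts at $0$ and on which the solution lies in $\cK$. Put $V=|\chi|$, $\nu=\chi/V$ and
\[
v=S(\Theta,\hat\chi)\Gamma(\hat\chi,\theta),\qquad v_0=-B^+\big(q+B(d+Q\gamma)\big),\qquad \varkappa=|g\,(I-\Pi)B^+B| ,
\]
with $\varkappa=0$ outside $\cO$. Then $|v_0|\le\bar a/4$, $\dot z=O(1)$, and
\begin{gather}
u=Nd-B^+q+NQ\gamma+(v-v_0),\label{idu}\\
\dot\chi+\lambda\chi+\delta^{-1}\dz(\hat\chi)=q+Bu=B(v-v_0).\label{idchi}
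\end{gather}
Equation \eqref{idchi} has the form in Lemma~\ref{lem:wall}, with
\[
G=BS(\Theta,\chi),\qquad\phi=B(\tilde v-v_0)-\lambda\chi-\delta^{-1}\dz(\hat\chi).
\]
For $t\ge\Delta$, \eqref{acc} gives $\nu^\top\dz(\hat\chi)\ge\max\{0,V-3\delta\}$. Hence $\nu^\top\phi\le|B^\top\nu|(|v_0|+|\tilde v|)$. We also have $|G^\top\nu|\ge(1-\beta(\chi)\varkappa)|B^\top\nu|$ and $|B^\top\nu|\ge b_0$. So \eqref{authority} holds at every $t\ge\Delta$ at which $V>0$ and
\begin{equation}\label{good}
|v_0|+|\tilde v|\le\big(1-\beta(\chi)\varkappa-1/k\big)\,a(V).
\end{equation}
If $V(t_0)=O(\delta)$ and $a(s)\ge1/k$, the waiting time in Lemma~\ref{lem:wall} is $O(k^2\delta)$. We take $\delta$ so small that this is at most $\sqrt\delta$, and that $\sqrt\delta\le\Delta/2$.

\emph{Step 1: confinement of $\chi$.} For $t\ge\Delta$, \eqref{idchi} gives $\dot V\le O(1)-V/\delta$ wherever $V>0$. For small $\delta$, therefore, $V=O(\delta)$ from time $3\Delta/2$ on. When $V\ge\delta/2$ we have $\beta(\chi)=0$ and $a(V)=\bar a$, so \eqref{good} holds. Lemma~\ref{lem:wall} with $s=\delta/2$ yields
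\[
V\le\delta,\qquad\dz(\hat\chi)=0\qquad\text{for }t\ge2\Delta .
\]
From then on, $\rho:=q+Bu=\dot\chi+\lambda\chi$ is $O(1)$, and its integral over any interval $J$ of length at most one is $O(\delta)$. Approximation by step functions gives
\begin{equation}\label{weak}
\int_J\psi\,\rho\,dt\to0\qquad\text{as }\delta\to0,
\end{equation}
uniformly in $J$ and in $\psi$, when $\psi$ ranges over a bounded equicontinuous family. For fixed $k,\ell_i,\gamma$, the signals $v_0$ and $v_0^\top B^+$ form such a family. Indeed, they are continuous functions of $(z,\Theta,\eta,\theta)$, whose speed in $\cK$ is bounded independently of $\delta$ and of the later choices.

\emph{Step 2: $B\Theta$ is small.} Write $\langle\psi\rangle=k\int_{t-\Delta}^te^{-k(t-\tau)}\psi(\tau)\,d\tau$. Then
\begin{equation}\label{Theta}
\Theta(t)=\alpha^{-2}\langle ud^\top\rangle+O(1/k).
\end{equation}
The functions $d$ and $dd^\top-\alpha^2I$ have primitives of size $O(k^{-2})$. Integration by parts gives
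\begin{equation}\label{avg}
\langle d\rangle=O(1/k),\qquad\langle dd^\top\rangle=\alpha^2I+O(1/k).
\end{equation}
Since $\dot z=O(1)$, a smooth function of $z$ inside such an average can be replaced by its value at time $t$, with error $O(1/k)$. Using $Bu=\rho-q$ and \eqref{weak}, we get
\[
B(z(t))\Theta(t)=\alpha^{-2}\langle\rho\, d^\top\rangle+O(1/k)=o(1)\qquad\text{for }t\ge3\Delta .
\]
If $B\Theta=0$ and $\Theta\in\cO$, the $p$-dimensional space $\im B^\top$ lies in $\ker\Theta\Theta^\top$, and so $\Pi(\Theta)=B^+B$. Thus $\varkappa$ and $NQ$ are continuous functions on the compact set $Z_1\times\{|\Theta|\le R\}$ that vanish wherever $B\Theta=0$. Consequently
\begin{equation}\label{sound}
\varkappa\le\varkappa_k,\qquad |NQ|\le\varkappa_k\qquad\text{for }t\ge3\Delta,
\end{equation}
for a sequence $\varkappa_k\to0$.

\emph{Step 3: the amplitude of $v$ is nearly minimal.} By \eqref{sound}, for large $k$ and $t\ge3\Delta$, condition \eqref{good} holds whenever $V\ge\delta/16$. Lemma~\ref{lem:wall} and \eqref{acc} give
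\begin{equation}\label{inner}
|\chi|\le\delta/8,\qquad|\hat\chi|\le\delta/4\qquad\text{for }t\ge4\Delta .
\end{equation}
Fix $t\ge4\Delta$ and let
\[
A=\frac{|v_0(t)|+2/k}{1-\varkappa_k-1/k}.
\]
For large $k$ we have $1/k\le A<\bar a$, so $A=a(s)$ for some $s>0$. By equicontinuity, for small $\delta$ we have $|v_0|+|\tilde v|\le|v_0(t)|+2/k$ on $[t-\sqrt\delta,t]$. On that interval \eqref{good} therefore holds whenever $V\ge s$. Lemma~\ref{lem:wall} gives $V(t)\le(1+\delta)s$, and the concavity of $a$ gives
\begin{equation}\label{amp}
|v(t)|\le a(V(t))+\delta\le(1+\delta)A+\delta=|v_0(t)|+o(1).
\end{equation}

\emph{Step 4: $v$ is close to $v_0$, and $\Theta$ to $N$.} Since $v_0\in\im B^\top$ and $\rho=B(v-v_0)$,
\[
|v-v_0|^2=|v|^2-|v_0|^2-2v_0^\top B^+\rho .
\]
Integrate over an interval $J$ of length at most $1/k$ lying after $4\Delta$. By \eqref{amp} and \eqref{weak}, $k\int_J|v-v_0|^2=o(1)$. The Cauchy--Schwarz inequality then yields
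\begin{equation}\label{L1}
k\int_J|v-v_0|\,dt=o(1).
\end{equation}
Splitting the window of $\langle\cdot\rangle$ into such intervals, whose weights decrease geometrically, gives $\langle|v-v_0|\rangle=o(1)$ for $t\ge5\Delta$. Inserting \eqref{idu} into \eqref{Theta} and using \eqref{avg} and \eqref{sound}, we obtain
\begin{equation}\label{ThetaN}
\Theta(t)=N(z(t))+o(1)\qquad\text{for }t\ge5\Delta .
\end{equation}

\emph{Step 5: the attractor.} Take a solution from $\cK_0$. It can leave $\cK$ only if $z$ leaves $Z_1$. As long as it has not done so and $t\le2T$, \eqref{idu} gives
\[
z(t)-z(0)-\int_0^tf^\circ(z)\,d\tau=\int_0^tb\,\big(Nd+NQ\gamma+v-v_0\big)\,d\tau=o(1).
\]
Here the term with $Nd$ is $O(k^{-2})$ by integration by parts. The other terms contribute $O(\Delta)$ before time $4\Delta$, and $o(1)$ afterwards by \eqref{sound} and \eqref{L1}.

The map $f^\circ$ is Lipschitz on $Z_1$. By Gronwall's lemma, $z$ stays within $o(1)$ of the solution of \eqref{proj} from $z(0)$. For large $k$ it therefore cannot leave $Z_1$ during $[0,2T]$. By Assumption~\ref{as:trap}, during $[T,2T]$ it lies in a fixed compact subset of the interior of $Z$. In particular, the state at time $T$ is again in $\cK_0$.

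Iteration proves item a and shows that $\cA$ lies in the interior of $\cK_0$. Hence $\cA$ is asymptotically stable. Along an entire solution in $\cA$, the estimates of Steps 1--4 hold at all times. Then $\dot r=-\lambda r$ with $r$ bounded, so $r=0$. The rest of item b follows from \eqref{inner} and \eqref{ThetaN}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm}}\label{sec:pfthm}
Choose $\alpha$ with $\bar d\le\varepsilon/2$, and $R$ so large that $Z\times H\subset\cK_0$. At $\Theta=N(z)$, formula \eqref{mu} gives $d+\mu=Nd-B^+q$. Hence there is $\varepsilon_0\le\min\{\varepsilon,c_0\}$, independent of $k$, such that
\begin{equation}\label{near}
z\in Z_1,\quad|\Theta-N(z)|\le\varepsilon_0\qquad\Longrightarrow\qquad|d+\mu+B^+q|\le\varepsilon .
\end{equation}
Take $k$ from Proposition~\ref{prop}, then $\ell_i$ and $\gamma$ from Lemma~\ref{lem:kkl}, and then $\delta$ from Proposition~\ref{prop}.

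The function $\omega$ is bounded and nondecreasing. By Lemma~\ref{lem:omega}, it has a continuous concave nondecreasing majorant $\bar\omega$ with $\bar\omega(0)=0$. Set
\[
a(s)=\min\{\bar a,\ 4\bar\omega(4s)+16\bar a s/\delta\},
\]
which is admissible, and take the corresponding $\Gamma$. By uniform continuity, there is a positive nondecreasing $\varpi$ such that, in $\cK$ and for every $s>0$,
\begin{equation}\label{varpi}
|\hat\xi-\xi|\le\varpi(4c_\xi s)\qquad\Longrightarrow\qquad|\tilde v|\le a(s)/4 .
\end{equation}
Finally, choose differentiators that satisfy both \eqref{acc} and Lemma~\ref{lem:diff}b for this $\varpi$. Proposition~\ref{prop} gives item a and the first part of item c.

Consider an entire solution in $\cA$. Along it $\chi=\sigma$, $Y\in\cY$ and $Q=S=\Pi$, and $\varkappa\le1/4$ by \eqref{Y}. Suppose that
\[
\sup_t|\sigma(t)|=4s>0 .
\]
The solution satisfies \eqref{class} with $4s$ in place of $s$. Since $q+Bd=-B\Pi\mu$, we have $v_0=-B^+B\Pi(\gamma(\eta)-\mu)$. Therefore
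\[
|v_0|\le\min\{\bar a/4,\ \omega(4s)\}\le a(s)/4 .
\]
By \eqref{xisigma}, Lemma~\ref{lem:diff}b and \eqref{varpi}, we also have $|\tilde v|\le a(s)/4$. As $k\ge4$, condition \eqref{good} holds whenever $|\sigma|\ge s$. Lemma~\ref{lem:wall}, applied from a sufficiently early time, gives $|\sigma(t)|\le2s$ for every $t$. This contradicts the definition of $s$.

Hence $\sigma\equiv0$, and $e\equiv0$ by \eqref{xisigma}. Every point of $\cA$ lies on such a solution, so item b follows. Moreover, $q+Bu=0$ and $u-d\in\im\Pi$ give $u=d+\mu$ on $\cA$, and \eqref{near} completes item c. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor}}
Define $\sigma_a$ from the chains of $y_a$ as $\sigma$ was defined from those of $e$. The lower chain variables again obey a Hurwitz system, now with input $(\sigma,\sigma_a)$. Together with \eqref{ois}, this has two consequences. First, bounds on $x(0)$ and on $(\sigma,\sigma_a)$ give a bound on $x$. Second, if in addition $|\sigma|,|\sigma_a|\le2$ after a uniform time, then $|x|\le R_\infty$ after a uniform time, where $R_\infty$ depends only on the plant and on the chosen Hurwitz polynomials.

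Let $X'\supset X$ be a closed ball centered at the origin, of radius larger than $R_\infty$. If there is no $y_a$, the zero stabilizer satisfies Assumption~\ref{as:trap}. Otherwise, note that the plant input in \eqref{proj} is $Nu_s$ plus a function of $(w,x)$. Thus, along \eqref{proj},
\[
\dot\sigma=-\lambda\sigma,\qquad\dot\sigma_a=\phi_a(w,x)+G(w,x)u_s,\qquad G=B_aN .
\]
The matrix $G$ has full row rank, because $NB_a^\top\nu=0$ means $B_a^\top\nu\in\im B^\top$, which forces $\nu=0$.

Let $s_0=1+\max_{W\times X'}(|\sigma|+|\sigma_a|)$. Let $X_1$ be a compact set that contains $x(t)$, for $x(0)\in X'$, as long as $|\sigma|,|\sigma_a|\le3s_0$. Choose $c,a_0>0$ such that, on $W\times X_1$ and for all unit vectors $\nu$,
\[
|G^\top\nu|\ge2c,\qquad|\phi_a|+|G|\le c\,a_0 .
\]
Let $L$ bound $|\dot\sigma_a|,|G|,|\dot G|$, and let $M$ bound $|\xi_y|,|\dot\xi_y|$, on this set for $|u_s|\le a_0+1$. Take $\Gamma$ from Lemma~\ref{lem:wall} with $h=1$ and $a(s)=a_0\min\{s,1\}$, and a smooth $\Gamma_s$ with $|\Gamma_s-\Gamma|\le1/2$.

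The stabilizer is $u_s=\Gamma_s(\hat\sigma_a,\theta_s)$. Here $\theta_s$ is a clock, realized by an oscillator on the unit circle, and $\hat\sigma_a$ is computed from $y$ by differentiators with linear $\varphi^i_j$. By Lemma~\ref{lem:diff}a, we can tune them so that $|u_s-\Gamma(\sigma_a,\theta_s)|\le1$ after time $1/L$.

Up to that time $|\sigma_a|\le s_0$. Afterwards \eqref{authority} holds whenever $|\sigma_a|\ge1$, with $\phi=\phi_a+G(u_s-\Gamma)$. By Lemma~\ref{lem:wall}, $|\sigma_a|$ never exceeds $2s_0$, so $x$ stays in $X_1$. The same lemma gives $|\sigma_a|\le2$ after a uniform time. Hence $x$ uniformly enters the interior of $X'$ and remains there. The differentiator states lie in the interior of the cube $|o^i_j|\le R$ for $t>0$. Assumption~\ref{as:trap} thus holds with $Z_s$ the product of this cube and the circle. \hfill$\blacksquare$

\section{On the Rank Condition and the Regularity of the Regulator}
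No weaker condition on the values of $B$ can replace Assumption~\ref{as:rank}. If a matrix $B$ has rank less than $p$, then $\dot e=w+Bu_{\rm p}$, with a constant $w\notin\im B$, has an unbounded error for every input.

Continuity cannot be improved to local Lipschitz continuity in Theorem~\ref{thm}, whatever the structure of the finite-dimensional regulator. Consider
\[
\dot w=w(1-w),\quad W=[0,1],\qquad\dot e=\phi(w)+u_{\rm p},
\]
where only $e$ is measured, and $\phi$ is smooth and vanishes exactly for $w\le1/2$. Assumptions~\ref{as:nf}--\ref{as:trap} hold with the zero stabilizer. Suppose that a locally Lipschitz regulator, possibly containing a clock, gives uniform boundedness and uniform convergence of $e$ for all $w(0)\in W$, from some fixed initial error and regulator state.

For each integer $j\ge1$, compare $w\equiv0$ with the solution satisfying $w(j)=1/2$. The error and the regulator state agree in the two cases up to time $j$. Shift time by $j$ and pass to a convergent subsequence. We obtain two solutions with $e\equiv0$ and the same initial regulator state, one with $w(0)=0$ and one with $w(0)=1/2$. By uniqueness, the regulator produces the same input in both. But this input must be zero in the first case and $-\phi(w(t))\ne0$ for $t>0$ in the second, a contradiction.

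\section{Conclusion}
For smooth plants whose error has a partial normal form with a gain of full row rank, exact regulation follows from ultimate boundedness of the projected system. The stabilizer can be designed first, using any measurements, and an error-driven unit then removes the error. The circular dependence between stabilizer and internal model is avoided by squaring down along a subspace that is estimated online and whose steady-state motion does not involve the internal model. It remains open to construct the map $\gamma$ effectively, to quantify the effect of measurement noise, and to treat unstable zero dynamics that the spare inputs cannot reach.

\appendix
\subsection{Proof of Lemma~\ref{lem:wall}}
Write $V=|\chi|$ and $\Psi(s)=\int_1^s4\,d\varsigma/(c\,a(\varsigma))$ for $s>0$. Let $\mathcal U\subset\R^m$ be a finite set of unit vectors such that every $\zeta$ with $|\zeta|\le L$ has some $\upsilon\in\mathcal U$ with $\zeta^\top\upsilon\le-|\zeta|+c/4$.

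For each $j\in\mathbb Z$, the bounds involving $L$ give $\tau_j\in(0,\min\{h,1\})$ with the following property. If $V(t')\in[2^j,2^{j+1})$, then for $t\in[t',t'+\tau_j]$,
\[
V(t)\in[2^{j-1},2^{j+2}],\qquad V(t)\le(1+h)V(t'),\qquad|(G^\top\nu)(t)-(G^\top\nu)(t')|\le c/8 .
\]
Choose pairwise disjoint finite sets $E_{j,\upsilon}\subset\T$, for $j\in\mathbb Z$ and $\upsilon\in\mathcal U$, such that $E_{j,\upsilon}$ meets every open arc of length $\tau_j/2$. The sets $[2^{j-1},2^{j+2}]\times E_{j,\upsilon}$ are closed, disjoint and locally finite in $(0,\infty)\times\T$. By Tietze's theorem, there is a continuous map $\Gamma_0$ from $(0,\infty)\times\T$ to the closed unit ball that takes the corresponding value $\upsilon$ on each of them. Define
\[
\Gamma(\chi,\theta)=a(|\chi|)\,\Gamma_0\big(|\chi|,\theta+\Psi(|\chi|)\big),\qquad\Gamma(0,\theta)=0 .
\]
This map is continuous and satisfies the amplitude bound.

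Suppose that $V\ge s$ on $[t',t'']$, and let $V(t')\in[2^j,2^{j+1})$. Choose $\upsilon$ for $\zeta=(G^\top\nu)(t')$. On the step $[t',t'+\tau_j]\cap[t',t'']$ we have $\nu^\top G\upsilon\le-|G^\top\nu|+c/2$. Lift $\theta$ to $\R$ and put $y=\theta+\Psi(V)$. Some $y_1\in(y(t'),y(t')+\tau_j/2)$ projects into $E_{j,\upsilon}$.

If $y$ reached $y_1$ during the step, then $\dot y\ge0$ at the first such time. At that time, however, $\Gamma=a(V)\upsilon$. So \eqref{authority} gives $\dot V\le-c\,a(V)/2$, that is, $\dot y\le-1$. Hence $y$ stays below $y_1$, and $\Psi(V)$ decreases by at least $\tau_j/2$ over a full step.

Only finitely many indices $j$ occur on $[t',t'']$. This interval is therefore covered by finitely many full steps followed by one incomplete step. It follows that
\[
V(t'')\le(1+h)V(t'),\qquad t''-t'<h+2\big(\Psi(V(t'))-\Psi(s)\big)\le h+\frac{8V(t')}{c\,a(s)} .
\]
If $V(t)>s$, apply this with $t''=t$ and with $t'$ as small as possible. Either $V(t')=s$ or $t'=t_0$, and the second case is impossible once the stated time has elapsed. \hfill$\blacksquare$

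\subsection{Proof of Lemma~\ref{lem:diff}}
Each differentiated variable $y=\xi^i_j$ has a derivative that is linear in $\xi$. Thus $|\dot y|\le C|\xi|$ and $|\ddot y|\le CM$ for some $C>0$. Let $\sat$ be the identity on $[-CM-1,CM+1]$. Its boundedness gives $\hat M$.

Consider one stage $\dot o=\varphi(\hat y-o)$. Take $\varphi=\psi^{-1}$, where $\psi$ is odd and $C^1$, and $\psi'$ is positive, nondecreasing and at most $\iota\le1$ on $(0,\infty)$. Then $\varphi$ is uniformly continuous and its difference quotients are at least $1/\iota$. Let $\epsilon\in(0,1/3]$. Suppose that the input error $\hat y-y$ is so small that it changes the value of $\varphi$ by at most $\epsilon$, and that
\begin{equation}\label{flat}
CM\,\psi'(|\dot y|+2\epsilon)\le\epsilon/2 .
\end{equation}
Let $U=y-o-\psi(\dot y+2\epsilon)$. When $U\ge0$ we have $\dot o\ge\dot y+\epsilon+U/\iota$, and so $\dot U\le-\epsilon/2-U/\iota$. Hence $U\le0$ from time $\iota\log(1+2|U(0)|/(\iota\epsilon))$ on, and then $\dot o\le\dot y+3\epsilon$. The symmetric argument gives $|\dot o-\dot y|\le3\epsilon$, so the saturation is inactive.

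For item a, $\epsilon$ is fixed and $U(0)$ is bounded independently of $\iota$. A small $\iota$ gives \eqref{flat} and an arbitrarily short transient, and $\psi$ may be linear.

For item b, $\epsilon=\epsilon(s)$ is a prescribed positive nondecreasing function, which we may reduce so that $\epsilon(s)\le\min\{s,1/3\}$. Choose $\psi'$ so that, in addition, $CM\,\psi'((C+2)s)\le\epsilon(s)/2$ for all $s>0$. This is possible because a positive nondecreasing function has a positive, continuous, nondecreasing minorant that tends to zero at zero. Then \eqref{flat} holds whenever $|\xi|\le s$, and on a bounded entire solution the estimate holds at all times.

Once a stage is fixed, the input error that it tolerates is a positive constant in item a, and a positive nondecreasing function of $s$ in item b. The error of $\hat\xi^i_{j+1}$ is the error of its stage plus a linear function of errors earlier in the cascade. We may therefore design the stages from last to first. Each passes its accuracy requirements to the earlier ones, and each is given an equal share of $\Delta$. \hfill$\blacksquare$

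\subsection{Proof of Lemma~\ref{lem:kkl}}
Cut off $\mu$ and the vector field \eqref{zero} outside a neighborhood of $\cY$. They become smooth and compactly supported on a manifold of dimension $n_Y=n+m^2+1$. Let $\Phi_t$ be the flow, so that $|D\Phi_{-t}|\le e^{\ell_0t}$ for $t\ge0$ and some $\ell_0>0$. For $\ell>\ell_0$, put
\[
\tau(\ell,Y)=\ell\int_0^\infty e^{-\ell t}\mu(\Phi_{-t}(Y))\,dt .
\]
This function is analytic in $\ell$, and it is $C^1$ in $(\ell,Y)$ together with all its $\ell$-derivatives. It tends to $\mu(Y)$ as $\ell\to\infty$.

For a pair $(Y,Y')$ in the open set where $\mu(Y)\ne\mu(Y')$, the difference $\tau(\cdot,Y)-\tau(\cdot,Y')$ is therefore not identically zero. Each of its zeros is a simple zero of some $\ell$-derivative, possibly of order zero, of one of its components. By the implicit function theorem, all these zeros lie on countably many $C^1$ graphs $\ell=\Lambda_j(Y,Y')$.

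The tuples $(\ell_1,\dots,\ell_{2n_Y+1})$ that consist of zeros for one and the same pair thus lie in countably many $C^1$ images of manifolds of dimension $2n_Y$. They form a null set. For any other tuple, $\mu$ is constant on the fibers of $Y\mapsto\col(\tau(\ell_i,Y))$.

Since $\cS$ is compact, $\mu$ factors on $\cS$ through a continuous map $\gamma$ on the image of $\cS$. Extend $\gamma$ by Tietze's theorem and project its values onto the ball of radius $\bar\gamma$. The claim follows because the bounded entire solution of the $i$th filter is $\tau(\ell_i,Y(t))$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:omega}}
Otherwise there are solutions $(Y_j,\eta_j,u_j)$ satisfying \eqref{class} with $s_j\to0$, whose mismatch at time $0$ is bounded away from zero. The states are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly to some $(Y,\eta)$, and $u_j$ converges weakly-$*$ in $L^\infty$ to some $u$.

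The differential equations and the constraint $(I-\Pi(\Theta))(u-d)=0$ are affine in $u$, so the limit satisfies them almost everywhere. It also has $\sigma\equiv0$, and hence $q+Bu=0$. Thus $u=d+\mu(Y)$ almost everywhere, and $Y$ is an entire solution of \eqref{zero} in $\cY$. Lemma~\ref{lem:kkl} gives $\gamma(\eta(0))=\mu(Y(0))$. Since $\gamma$ and $\mu$ are continuous, this contradicts the choice of the sequence. \hfill$\blacksquare$

\end{document}
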